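# A Simple Proof of Attribute Stability in Incremental Induction of Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalles and Morris (1996) derived a number of new training instances during which the attribute selected at a node of a decision tree cannot be overtaken. This paper proves their result in its original setting (two classes, symbolic attributes, information gain) and with its original constants, without calculating the effect of any single instance on a score. A score is treated as the least cost of forecasting the classes, and one forecast accounts for all the new instances together. The proof also removes the assumption that the new instances do not outnumber the largest bucket of the selected attribute.

**Keywords:** Incremental learning, decision trees, information gain, attribute stability

## 1. Introduction

A decision tree classifies an instance by testing its attributes one after another. Top-down methods such as ID3 (Quinlan, 1986) choose the test at each node by scoring the available attributes on the training instances that reach it. Incremental methods such as ID5R (Utgoff, 1989) maintain the same tree while instances arrive one at a time, so any arrival may call a choice into question.

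Kalles and Morris (1996) showed that an attribute with a sufficient lead is safe for a computable number of arrivals. Their proof derives the change that one instance causes in a score, bounds its parts in three lemmas, and adds up the worst cases over successive steps.

One-step bounds of the same kind appear in work on differential privacy (Friedman and Schuster, 2010; Farias et al., 2020). Summing such a bound is the simplest route to the result that we know from earlier work, and Section 2 describes it. Bressan and Sozio (2023) control the information gain under both insertions and deletions, with much larger constants.

This paper takes a different route, built from known ideas. The view of impurity as a minimum loss is developed by Chou (1991). The closest use of it that we know is by Tatti (2026), who bounds conditional entropy by substituting rounded probabilities for observed frequencies, in order to select approximately optimal splits. He also uses the fact that a nonzero frequency is at least the reciprocal of the sample size. Reserving probability $1/(b+1)$ for an outcome not seen in $b$ trials is a device from data compression (Cleary and Witten, 1984). Our contribution is to combine these ideas into a proof of the stability result that handles all arrivals at once.

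## 2. Overview of the problem

Consider a node holding $N \geq 1$ instances, each positive or negative. An attribute sorts them into *buckets*, one for each of its values. If bucket $i$ has $p_i$ positive and $n_i$ negative instances, the *score* of the attribute is

$$E=\frac{\varepsilon}{N},\qquad \varepsilon=\sum_i\left(p_i\log\frac{p_i+n_i}{p_i}+n_i\log\frac{p_i+n_i}{n_i}\right). \tag{1}$$

Logarithms have base 2, and terms with a zero count are omitted. The information gain criterion prefers the attribute with the lowest score.

Let $F_1$ be the selected attribute and $F_2$ a competitor, with scores $E_1\leq E_2$. Let $b\geq1$ be the present size of the largest bucket of $F_1$. The main result of Kalles and Morris (their formulas 16 and 17) is that $a$ new instances reduce the lead $E_2-E_1$ by at most $a(\log b+2+\log e)/(N+1)$. Hence $F_1$ is safe for

$$a_{max}=\left\lfloor\frac{(N+1)(E_2-E_1)}{\log b+2+\log e}\right\rfloor \tag{2}$$

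steps. Their derivation assumes that $a\leq b$.

In its most economical form, the step-by-step argument has four parts. Put $d(x)=(x+1)\log(x+1)-x\log x$.

1. Expand equation 1 to show that $\varepsilon$ grows by $d(s)-d(x)$ when an instance joins a bucket of $s$ instances, $x$ of them of its own class.
2. Study $d$ to show that this difference lies between $0$ and $\log(s+1)+\log e$.
3. Follow the growth of the buckets, and sum $\log(b+k)+\log e$ over $k=1,\dots,a$.
4. Assume $a\leq b$ to bring the sum into closed form.

The proof below needs none of these parts. It relies only on the inequality of the arithmetic and geometric means and on $(1+1/b)^b<e$.

## 3. Description and theoretical analysis of the method

A *forecast* for an attribute assigns to each bucket a probability distribution on the classes. If the class of an instance has probability $r$ in its bucket, the instance *costs* $\log(1/r)$. This is never negative, and it is infinite when $r=0$. The *empirical* forecast uses the observed class frequencies in each bucket, and $(1/2,1/2)$ in an empty one.

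The first lemma is the classical inequality of Gibbs. Its proof is included for completeness.

LEMMA 1 *The least total cost of the instances under any forecast is $\varepsilon$, and the empirical forecast attains it.*

**Proof:** The empirical forecast costs $\varepsilon$, by equation 1. Let $f(z)>0$ and $q(z)$ be the probabilities given to the class of instance $z$ by the empirical forecast and by any other. A class present in a bucket of size $s$ contributes $s$ times its $q$-probability to $\sum_z q(z)/f(z)$, so this sum of $N$ terms is at most $N$. The inequality of the means gives $\prod_z q(z)\leq\prod_z f(z)$, so $q$ costs at least $\varepsilon$. ■

Now let $a$ arbitrary new instances join the $N$ old ones. Subscripts 1 and 2 refer to the two attributes, and primes mark quantities computed on all $N+a$ instances.

LEMMA 2 *With $c=\log(b+1)+b\log(1+1/b)$,*

$$\varepsilon_2'\geq\varepsilon_2\qquad\text{and}\qquad\varepsilon_1'\leq\varepsilon_1+ac. \tag{3}$$

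**Proof:** Every forecast for $F_2$ costs at least $\varepsilon_2$ on the old instances alone, which gives the first inequality.

For the second, take the empirical forecast for $F_1$ on the old instances. Its nonzero probabilities are all at least $1/(b+1)$. Wherever it gives a new instance probability 0, replace the probabilities $0$ and $1$ of that bucket by $1/(b+1)$ and $b/(b+1)$.

Each new instance now costs at most $\log(b+1)$. At most $a$ buckets were altered, so at most $ab$ old instances change their cost, each from $0$ to $\log(1+1/b)$. The total cost is therefore at most $\varepsilon_1+ac$, and by Lemma 1 it is at least $\varepsilon_1'$. ■

It remains to divide by the number of instances.

THEOREM *In the two-class setting of Section 2, after any $a\geq1$ new instances,*

$$E_2'-E_1'>E_2-E_1-\frac{a(\log b+2+\log e)}{N+1}. \tag{4}$$

*In particular, $E_1'<E_2'$ whenever $1\leq a\leq a_{max}$.*

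**Proof:** Forecasting $(1/2,1/2)$ in every bucket costs 1 per instance, so $E_2\leq1$ by Lemma 1. Since also $E_1\geq0$, Lemma 2 gives

$$E_2'\geq\frac{NE_2}{N+a}\geq E_2-\frac{a}{N+1},\qquad E_1'\leq\frac{NE_1+ac}{N+a}\leq E_1+\frac{ac}{N+1}. \tag{5}$$

Subtracting, and using $c<\log(b+1)+\log e\leq\log b+1+\log e$, we obtain inequality 4. Its right side is nonnegative when $a\leq a_{max}$. ■

This completes the proof of the result. The bounds in (5) also imply the intermediate inequalities 13 to 15 of Kalles and Morris.¹

The value $a_{max}$ depends on $F_2$ only through $E_2$, and it does not decrease as $E_2$ grows. The value computed for the second best attribute is therefore valid against every competitor. Since the conclusion is strict, it holds under any rule for breaking ties.

## 4. Verification on an extreme case

Lemma 2 gives $\varepsilon_2'-\varepsilon_1'\geq N(E_2-E_1)-ac$. Thus $E_1'\leq E_2'$ for all $a$ up to

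$$a^*=\left\lfloor\frac{N(E_2-E_1)}{c}\right\rfloor. \tag{6}$$

The following example, which the proof does not need, shows that $c$ cannot be reduced for any $b$.

Let $m\geq2$ be even, and let $F_1$ have $m$ buckets of $b$ instances each. Half of the buckets are entirely positive and half entirely negative, so $\varepsilon_1=0$. Let $F_2$ have three buckets. The first holds $m/2$ old instances of each class. All other instances, old or new, go to the second if positive and to the third if negative. Then $\varepsilon_2'=\varepsilon_2=m$.

Send $a\leq m$ new instances to distinct buckets of $F_1$, each with the class that its bucket lacks. By equation 1, each of these buckets contributes exactly $c$, so $\varepsilon_1'=ac$. Both inequalities of Lemma 2 are now equalities. Since $c\geq2$, we have $a^*+1\leq m/2+1\leq m$, and $F_1$ is overtaken at step $a^*+1$. Table 1 lists some values.

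*Table 1.* Guaranteed numbers of steps in the example, for $m=100$.

| $b$ | Original derivation, $\min(b,a_{max})$ | Theorem, $a_{max}$ | Exact, $a^*$ |
|---|---|---|---|
| 1 | 1 | 29 | 50 |
| 10 | 10 | 14 | 20 |
| 100 | 9 | 9 | 12 |

The example uses an attribute with many values, and we do not claim that $a^*$ is exact at every node. For binary tests, as in the experiments of Kalles and Morris, $N\leq2b$ implies $a_{max}\leq b$, so their extra assumption holds automatically.

## 5. Discussion

The step-by-step argument in effect re-estimates the class frequencies after every arrival. It must therefore follow the buckets as they grow, which leads to the assumption $a\leq b$. A minimum, however, can be bounded from above by any one candidate. The old forecast is already good enough except where it assigns probability 0, and a bucket needs that defect repaired only once. For this reason only the old bucket sizes enter the proof.

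Kalles and Morris mention an extension to more classes but give no formula for it. The same method supplies one. With $K\geq2$ classes, Lemma 1 and the inequality $\varepsilon_2'\geq\varepsilon_2$ keep their proofs (use the uniform distribution in empty buckets).

Consider a bucket of $F_1$ with $s$ old instances that receives new ones, among which $r$ previously absent classes occur. Give each of these classes a count of 1, keep the old counts, and divide by $s+r$. A new instance then costs at most $\log(s+r)\leq\log(b+K-1)$. The total cost of the old instances in the bucket, if there are any, rises by $s\log(1+r/s)\leq r\log e$. The numbers $r$ add up to at most $a$, so

$$\varepsilon_1'\leq\varepsilon_1+a\bigl(\log(b+K-1)+\log e\bigr). \tag{7}$$

Hence $F_1$ is not overtaken while $a\leq N(E_2-E_1)/(\log(b+K-1)+\log e)$.

As in the original analysis, the guarantee concerns a node whose set of instances only grows and whose candidate tests are fixed. It must be recomputed when the node is rebuilt by a restructuring of the tree. The gain ratio is not treated here.

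## 6. Conclusion

The two-class stability bound of Kalles and Morris follows from writing the score as a least forecasting cost and repairing the zero probabilities of the old forecast. The proof keeps the original constants. It uses no update formula, no differentiation and no summation over steps, and it does not require $a\leq b$.

## Notes

1. Their inequality 14 is first stated with the size $b_j$ of the bucket that receives the single new instance. This form is covered too, because the proof of Lemma 2 needs $b\geq1$ to bound only the buckets that receive new instances. If $b_j=0$, the new instance leaves $\varepsilon$ unchanged.

## References

Bressan, M. and Sozio, M. (2023). Fully-dynamic approximate decision trees with worst-case update time guarantees. arXiv:2302.03994.

Chou, P.A. (1991). Optimal partitioning for classification and regression trees. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 13(4):340–354.

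Cleary, J.G. and Witten, I.H. (1984). Data compression using adaptive coding and partial string matching. *IEEE Transactions on Communications*, 32(4):396–402.

Farias, V.A.E., Brito, F.T., Flynn, C., Machado, J.C., Majumdar, S., and Srivastava, D. (2020). Local dampening: Differential privacy for non-numeric queries via local sensitivity. *Proceedings of the VLDB Endowment*, 14(4):521–533. Also arXiv:2012.04117.

Friedman, A. and Schuster, A. (2010). Data mining with differential privacy. In *Proceedings of the 16th ACM SIGKDD International Conference on Knowledge Discovery and Data Mining*, pages 493–502.

Kalles, D. and Morris, T. (1996). Efficient incremental induction of decision trees. *Machine Learning*, 24:231–242.

Quinlan, J.R. (1986). Induction of decision trees. *Machine Learning*, 1(1):81–106.

Tatti, N. (2026). Approximating splits for decision trees quickly in sparse data streams. arXiv:2601.12525.

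Utgoff, P.E. (1989). Incremental induction of decision trees. *Machine Learning*, 4(2):161–186.
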